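# Short proofs of bounds on the min-cut max-flow ratio for undirected multicommodity flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Plotkin and Tardos proved that large demands do not substantially increase the min-cut max-flow ratio of undirected multicommodity flow problems. Given any such problem with $k$ commodities, one can keep the graph and the capacities and pass to integer demands of total size at most $4k^2$, while decreasing the ratio by at most a constant factor. Their proof reroutes flow paths by an iterative procedure. We obtain the same theorem, with the same constants, from a covering inequality for balls and a single summation.

The theorem was originally used to bound the ratio by $O(\log^2 k)$ in general undirected networks and by $O(\log k)$ in planar ones. Both bounds also follow from the later $O(\log k)$ theorem of Linial, London and Rabinovich and of Aumann and Rabani. We shorten that proof as well. One identity for random permutations replaces its probability estimates and gives the bound $2(1+\frac12+\dots+\frac1k)$ for all undirected networks. The only theorem used without proof in these two arguments is linear programming duality.

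## 1 Introduction

In a multicommodity flow problem, $k$ source-sink pairs compete for the edge capacities of one network, and each pair has a demand. The *max-flow* is the largest multiple of the demands that can be routed simultaneously. Every cut limits this multiple to the capacity of the cut divided by the demand that must cross it, and the best such limit is the *min-cut*. The two values agree for one commodity, but in general the min-cut can be larger. We are interested in their ratio. All networks in this paper are undirected.

Leighton and Rao [11] bounded the ratio by $O(\log n)$ when every pair of the $n$ nodes has unit demand. For integer demands with sum $D$, work begun by Klein, Rao, Agrawal and Ravi [10] led to the $O(\log k\log D)$ bound of Garg, Vazirani and Yannakakis [7]. Klein, Plotkin and Rao [9] obtained $O(\log D)$ for planar networks.

Plotkin and Tardos [14] showed that one may assume $D=O(k^2)$, which turns these two bounds into $O(\log^2 k)$ and $O(\log k)$. They sort the commodities into groups of comparable demand. Their central theorem says that routing all the groups together requires at most four times the congestion of the worst single group.

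Linial, London and Rabinovich [12] and Aumann and Rabani [1] later derived an $O(\log k)$ bound for general networks from Bourgain's embedding method [2]. For planar networks Rao [15] proved $O(\sqrt{\log n})$, and a recent preprint [13] announces a constant-distortion embedding, which gives a constant bound. These results improve the numerical bounds of [14]. The reduction is a statement of a different kind: it compares two problems on the same capacitated graph, and so it applies within any class of networks. The only earlier proof of it that we know is the original one.

That proof makes two flows integral and splits them into unit paths. It repeatedly trims the paths of the small commodities, discards some paths of a large commodity, and uses the freed edges to repair the trimmed paths. This is repeated for every large commodity, within an induction over the groups that is run separately for even and odd indices.

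In Section 3 we prove the theorem without changing any flow path and without induction. We take the edge lengths given by the dual linear program and draw one ball around each source. Each group is charged only for the volume it uses inside these balls and outside the balls of much larger commodities. Removing a ball costs a path at most the diameter of the ball, and the large commodity that owns the ball can pay for this loss. The whole argument consists of Lemma 3.5 and the summation after it. The grouping, the rounding and the easy comparison of cuts are taken from [14]. Viewing the dual solution as a system of pipes with a volume is familiar from region growing [11, 7].

For the numerical bounds alone, the shortest route we know in the literature is that of [12, 1]; see [4, Appendix D] for a recent account. It samples terminals at logarithmically many densities, matches a density to each ball size, and estimates the probability of hitting one ball while missing another. In Section 4 we keep Bourgain's idea of measuring distances to random sets, but remove the matching and the estimates. We use the prefixes of one random order, with harmonic weights, and the relevant probabilities then add up to exactly 1. Random orders and harmonic sums were used for metric partitions by Călinescu, Karloff and Rabani [3] and by Fakcharoenphol, Rao and Talwar [6]. Sections 3 and 4 can be read independently.

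## 2 Definitions and Notation

Let $G=(V,E)$ be an undirected graph with real capacities $u(e)>0$. Commodity $i$, for $1\le i\le k$, has a source $s_i$, a sink $t_i\ne s_i$ and a real demand $d_i>0$. Edges of zero capacity and commodities of zero demand are omitted. We assume that each source is connected to its sink, since otherwise the max-flow and the min-cut are both zero. In asymptotic bounds we assume $k\ge2$.

A *routing* assigns nonnegative values $f(P)$ to the simple $s_i$-$t_i$ paths of each commodity $i$, with total $d_i$. Let $f(e)$ be the total value of the paths through $e$. The *congestion* $\lambda^*$ is the least $\lambda$ for which some routing has $f(e)\le\lambda u(e)$ on every edge. The max-flow is $z^*=1/\lambda^*$.

For $U\subseteq V$, let $u(U)$ be the capacity of the edges with exactly one end in $U$. Let $d(U)$ be the demand of the commodities with exactly one terminal in $U$. If $d(U)>0$, the *ratio* of the cut is $u(U)/d(U)$. The min-cut $S^*$ is the least ratio of a cut. Clearly $z^*\le S^*$.

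Linear programming duality (see [16]) states that

$$
\lambda^*=\max\Big\{\sum_i d_i\,\mathrm{dist}_\ell(s_i,t_i)\;:\;\ell\ge0,\ \sum_e u(e)\ell(e)=1\Big\},
$$

where $\mathrm{dist}_\ell$ is the shortest-path distance for edge lengths $\ell$. Fix an optimal $\ell$, drop the subscript, and put $\delta_i=\mathrm{dist}(s_i,t_i)$. Thus

$$
\sum_e u(e)\ell(e)=1,\qquad\sum_i d_i\delta_i=\lambda^*. \tag{1}
$$

We regard each edge $e$ as a line segment of length $\ell(e)$, so that distances are also defined for points inside edges. A *region* is a set $R$ of points that meets every edge in finitely many intervals. Write $\ell_R(e)$ for the length of the part of $e$ in $R$. The length of a path $P$ inside $R$ and the *volume* of $R$ are

$$
\ell_R(P)=\sum_{e\in P}\ell_R(e),\qquad \mathrm{vol}(R)=\sum_e u(e)\ell_R(e).
$$

By (1), every region has volume at most 1.

## 3 From Large Demands to Small Demands

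Our goal is to replace arbitrary demands by small integers. Rounding does this when the demands are comparable, so the task is to find a set of comparable demands that accounts for a constant fraction of the congestion. We begin with the two routine steps of [14].

**Lemma 3.1** Suppose that every demand is at least $a>0$, and replace each $d_i$ by $\lfloor d_i/a\rfloor$. Then the max-flow and the ratio of each cut are multiplied by factors between $a$ and $2a$.

*Proof:* We have $d_i/(2a)\le\lfloor d_i/a\rfloor\le d_i/a$. The max-flow and the cut ratios are nonincreasing in each demand, and dividing all demands by $c$ multiplies them by $c$. ∎

Let $d_{\min}$ be the smallest demand, and define the groups

$$
Q_j=\{\,i:\ (4k)^{j-1}d_{\min}\le d_i<(4k)^jd_{\min}\,\},\qquad j=1,2,\dots
$$

Let $\lambda_j^*$, $z_j^*$ and $S_j^*$ refer to the problem that has only the commodities of $Q_j$. For an empty group, put $\lambda_j^*=0$ and $S_j^*=\infty$. Deleting commodities shows that $\lambda_j^*\le\lambda^*$ and $S_j^*\ge S^*$.

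Write $i\ll h$ if the group index of $h$ exceeds that of $i$ by at least two. In this case $d_i\le d_h/(4k)$. Hence, for every commodity $h$,

$$
\sum_{i:\,i\ll h}d_i\le\frac{d_h}{4}. \tag{2}
$$

The next two statements are Theorems 3.3 and 3.5 of [14].

**Theorem 3.2** For the groups defined above, $\min_jS_j^*\le\frac94S^*$.

*Proof:* Let $\sigma=\min_jS_j^*$, let $U$ be a cut of ratio $S^*$, and let $h$ be a commodity of largest demand separated by $U$. The group of $h$ and the preceding group each contribute at most $u(U)/\sigma$ to $d(U)$. By (2), the remaining groups contribute at most $d_h/4\le u(U)/(4\sigma)$. So $d(U)\le\frac94u(U)/\sigma$. ∎

**Theorem 3.3** For the groups defined above, $\lambda^*\le4\max_j\lambda_j^*$.

The difficulty of the reduction lies in this theorem. We first show how the reduction follows from it.

**Corollary 3.4** For every undirected problem with $k$ commodities, there is a problem with the same graph and capacities, a subset of the same source-sink pairs, and integer demands of sum at most $4k^2$, whose min-cut $S'$ and max-flow $z'$ satisfy

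$$
\frac{S^*}{z^*}\le8\,\frac{S'}{z'}.
$$

*Proof:* Take the group $Q_j$ of largest congestion, and round it by Lemma 3.1 with $a=(4k)^{j-1}d_{\min}$. This leaves at most $k$ demands, each an integer below $4k$. Theorem 3.3 gives $z^*\ge z_j^*/4$, and so

$$
\frac{S^*}{z^*}\le4\,\frac{S_j^*}{z_j^*}\le8\,\frac{S'}{z'}.\qquad∎
$$

**Remark:** The reduction also applies to algorithms. Run a $\rho$-approximation algorithm for the min-cut on each of the at most $k$ nonempty rounded groups, and keep the cut that is best for the original demands. By Lemma 3.1 and Theorem 3.2, its ratio is at most $2\rho\min_jS_j^*\le\frac92\rho S^*$.

The proof of Theorem 3.3 uses one ball for each commodity,

$$
B_i=\{\,x:\ \mathrm{dist}(s_i,x)\le\delta_i\,\},
$$

where $x$ ranges over the nodes and the points inside edges.

**Lemma 3.5** Suppose that $B_i$ is covered by a region $R$ together with the balls $B_h$, $h\in J$. Then every path $P$ from $s_i$ to $t_i$ satisfies

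$$
\ell_R(P)\ge\delta_i-2\sum_{h\in J}\delta_h .
$$

*Proof:* The function $x\mapsto\mathrm{dist}(s_i,x)$ is 1-Lipschitz, and by continuity it takes every value in $[0,\delta_i]$ on $P\cap B_i$. Its values on $P\cap R$ form a set of total length at most $\ell_R(P)$. Its values on $B_h$ lie in an interval of length $2\delta_h$. These sets cover $[0,\delta_i]$, so their lengths add up to at least $\delta_i$. ∎

*Proof of Theorem 3.3:* Put $\lambda=\max_j\lambda_j^*$. Let $W_j$ be the union of the balls of the commodities in $Q_j\cup Q_{j+1}\cup\cdots$, and let $R_j=W_j\setminus W_{j+2}$. The sets $W_j$ decrease with $j$, so each point lies in at most two of the regions $R_j$. Therefore $\sum_j\mathrm{vol}(R_j)\le2$.

Let $f$ be a routing of $Q_j$ alone with $f(e)\le\lambda u(e)$ on every edge. For $i\in Q_j$, the ball $B_i$ is covered by $R_j$ and the balls $B_h$ with $i\ll h$. Applying Lemma 3.5 to each path of $f$ gives

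$$
\lambda\,\mathrm{vol}(R_j)\ \ge\ \sum_ef(e)\,\ell_{R_j}(e)\ =\ \sum_Pf(P)\,\ell_{R_j}(P)\ \ge\ \sum_{i\in Q_j}d_i\Big(\delta_i-2\sum_{h:\,i\ll h}\delta_h\Big).
$$

Sum over $j$, and then use (2) and (1):

$$
2\lambda\ \ge\ \sum_id_i\delta_i-2\sum_h\delta_h\sum_{i:\,i\ll h}d_i\ \ge\ \sum_id_i\delta_i-\frac12\sum_hd_h\delta_h\ =\ \frac{\lambda^*}{2}.\qquad∎
$$

**Remark:** The loss $2\delta_h$ in Lemma 3.5 can be viewed as the dual counterpart of the rerouting step in [14], where a small path borrows two paths of a large commodity to make a detour through its source.

## 4 Min-Ratio Cuts from a Random Order of the Sources

Corollary 3.4 converts the bounds of [10, 7, 9] quoted in the introduction into $O(\log^2k)$ for general networks and $O(\log k)$ for planar ones. We now obtain both conclusions without those results, by a short form of the argument of [2, 12, 1]. Let $H_k=1+\frac12+\dots+\frac1k$.

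**Theorem 4.1** Every undirected problem with $k$ commodities satisfies $S^*/z^*\le2H_k$.

*Proof:* Order the commodities uniformly at random. For $1\le p\le k$ and $r\ge0$, let $U_{p,r}$ be the set of nodes within distance $r$ of one of the first $p$ sources. For a fixed order and a fixed $p$, the radii at which $U_{p,r}$ cuts an edge $e$ form an interval of length at most $\ell(e)$. So (1) gives, for every order,

$$
\sum_{p=1}^k\frac1p\int_0^\infty u(U_{p,r})\,dr\le H_k. \tag{3}
$$

Fix a commodity $i$ and a radius $0\le r<\delta_i/2$. Call commodity $h$ *near* if $s_h$ is within distance $r$ of $s_i$ or of $t_i$. No source is within distance $r$ of both. Hence $U_{p,r}$ separates $s_i$ from $t_i$ whenever exactly one of the first $p$ commodities is near.

This event splits into $p$ equally likely cases, according to the position of the near commodity. The last case is that the first near commodity has position $p$. There always is a first near commodity, since $i$ itself is near. Therefore

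$$
\sum_{p=1}^k\frac1p\Pr[\text{exactly one of the first $p$ is near}]=\sum_{p=1}^k\Pr[\text{the first near one has position $p$}]=1. \tag{4}
$$

Multiply by $d_i$, integrate over $0\le r<\delta_i/2$, and sum over $i$. By (1),

$$
\mathbb E\,\sum_{p=1}^k\frac1p\int_0^\infty d(U_{p,r})\,dr\ \ge\ \sum_i\frac{d_i\delta_i}{2}=\frac{\lambda^*}{2}. \tag{5}
$$

Every set $U$ has $u(U)\ge S^*d(U)$. Thus (3) and (5) give $H_k\ge S^*\lambda^*/2=S^*/(2z^*)$. ∎

**Corollary 4.2** For an undirected problem with rational capacities and demands, a cut of ratio at most $2H_kz^*\le2H_kS^*$ can be found in deterministic polynomial time.

*Proof:* Compute $\ell$ by linear programming. For an order of the commodities, let

$$
\Phi=\sum_id_i\int_0^{\delta_i/2}\sum_{p=1}^k\frac1p\,\mathbf 1[\text{exactly one of the first $p$ is near for $i$ and $r$}]\,dr.
$$

By (4), $\mathbb E\,\Phi=\lambda^*/2$. For each $i$, the set of near commodities changes at most $k$ times as $r$ grows, so $\Phi$ is a weighted sum of $O(k^3)$ indicators. Given an initial segment of the order, the expectation of each indicator is 0, 1 or a hypergeometric probability. We can therefore choose the order one position at a time, in polynomial time, without decreasing the conditional expectation of $\Phi$.

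The resulting order has $\Phi\ge\lambda^*/2$, so it satisfies (5) with the expectation removed. It also satisfies (3). Hence one of its at most $k|V|$ distinct sets $U_{p,r}$ has ratio at most $2H_k/\lambda^*$. ∎

**Remark:** The proof of Theorem 4.1 works if we order any set of nodes that contains a terminal of every commodity, in place of the sources. This gives $S^*/z^*\le2H_{k^*}$, where $k^*$ is the least size of such a set. The $O(\log k^*)$ bound is due to Günlük [8], and Chekuri, Shepherd and Weibel [5] gave another proof.
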